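\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algorithmic}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Optimal Sparse Compression of Unit Norm Vectors:\\ One Bit per Retained Coordinate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Top-$k$ sparsification approximates every unit vector in $\R^d$ with squared error at most $1-k/d$, the best guarantee possible with $k$-sparse outputs. However, it transmits $k$ positions and $k$ real numbers. We ask how many bits are needed to keep both the sparsity and the guarantee exactly. When $k/d$ is below an absolute constant, the answer is $k+\log_2d+o(1)$ as $k\to\infty$, including all positions, signs and magnitudes, and without shared randomness. The same number of bits is necessary and sufficient for an unbiased compressor to match the sparsity and variance of Rand-$k$. We also determine, to first order, the whole trade-off between bits, sparsity and error in the high distortion regime, and attain it with a deterministic linear-time scheme.
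\end{abstract}

\section{Introduction}

Clients in federated learning often compress a gradient by discarding most coordinates and quantizing the others. This saves two resources. The message is short, and the decoded vector is sparse, so the server touches few parameters when it applies the update. We study how small both quantities can be at once.

We use the setting of Zhu, Ghosh and Mazumdar \cite{zhu}. The norm is sent separately, and the input is an arbitrary unit vector $v\in\R^d$, $d\ge2$. The output $\mathcal Q(v)$ belongs to a fixed finite codebook $\mathcal C$, and the number of bits is $b=\log|\mathcal C|$, where $\log=\log_2$. The encoder may use private randomness.

\begin{definition}[Biased and unbiased compressors]
Let $0<\delta<1<\omega$. The map $\mathcal Q$ is a \emph{$\delta$-compressor} if $\E\|\mathcal Q(v)-v\|^2\le1-\delta$ for all unit $v$. It is an \emph{unbiased $\omega$-compressor} if $\E\mathcal Q(v)=v$ and $\E\|\mathcal Q(v)-v\|^2\le\omega-1$ for all unit $v$.
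\end{definition}

\begin{definition}[Sparse compressor]
A compressor is \emph{$k$-sparse} if each codeword has at most $k$ nonzero entries. The least number of bits of a $k$-sparse $\delta$-compressor is denoted by $b^*(d,k,\delta)$.
\end{definition}

The reference points are as follows.
\begin{itemize}
\item Top-$k$ has $\delta=k/d$ and Rand-$k$ has $\omega=d/k$ \cite{stich,beznosikov}. These values are optimal for $k$-sparse outputs, but both maps send real numbers. Top-$k$ also spends about $k\log(d/k)$ bits on positions.
\item Max Block Norm Quantization (MBNQ) \cite{zhu} quantizes the block of $k$ coordinates with the largest norm. It uses $\frac k2\log(2k)+\log\frac dk$ bits and guarantees $\delta=k/(2d)$.
\item The Sparse Randomized Quantization Scheme (SRQS) \cite{zhu} quantizes the output of Rand-$k$ and guarantees $\omega=3d/(2k)$.
\end{itemize}
In the last two schemes, quantization weakens the guarantee of the sparsifier. Can this loss be avoided entirely, and at what cost in bits?

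\subsection{Our contributions}

\paragraph{The cost of matching Top-$k$} There is an absolute constant $\delta_0>0$ such that, uniformly over $\delta=k/d\le\delta_0$,
\begin{equation}\label{eq:main}
b^*(d,k,\delta)=d\delta+\log d+o(1)\qquad(k\to\infty).
\end{equation}
That is, the smallest codebook has $(1+o(1))\,d\,2^k$ elements (Theorem~\ref{thm:exact}). The expression $d\delta+\log d$ is stated in \cite[Proposition 1]{zhu} as a lower bound for all $\delta$-compressors. In that generality it holds only up to a constant factor (Remark~\ref{rem:source}). Equation \eqref{eq:main} shows that it is the sharp answer for compressors that are as sparse as possible.

\paragraph{The full trade-off, in linear time} Let $h$ be the binary entropy function in bits, and put
\[
B(k,\gamma)=k\left[1-h\left(\frac{1-\sqrt{\gamma/k}}2\right)\right],\qquad0<\gamma\le k.
\]
Every $k$-sparse $\delta$-compressor needs $B(k,d\delta)$ bits. For small $\delta$, a linear-time scheme uses $(1+\epsilon)B(k,d\delta)+\log d+O_\epsilon(1)$ bits (Theorem~\ref{thm:fast}). The bounds agree to first order when $\delta\to0$ and $d\delta/\log d\to\infty$. The lower bound uses only inputs with entries $\pm1/\sqrt d$, so these flat vectors are asymptotically the worst case.

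\paragraph{Unbiased compressors} The same bit counts hold with $\delta=1/\omega$ (Theorem~\ref{thm:unbiased}).

Table~\ref{tab} lists some points of the trade-off.

\begin{table}[t]
\centering
\caption{Bits for $k$-sparse $\delta$-compressors, for small $\delta$ and large $d\delta$.\\ The last two columns omit additive $O(\log d)$ terms.}
\label{tab}
\begin{tabular}{cccc}
\hline
Sparsity $k$ & Lower bound & Theorem~\ref{thm:fast} & MBNQ \cite{zhu}\\
\hline
$d\delta$ & $d\delta+\log d$ (tight up to $o(1)$) & $(1+\epsilon)d\delta$ & not attained\\
$2d\delta$ & $0.798\ldots d\delta$ & $(0.798\ldots+\epsilon)d\delta$ & $d\delta\log(4d\delta)$\\
$d$ & $d\delta/(2\ln2)$ & $(1+\epsilon)d\delta/(2\ln2)$ & $d\delta\log(4d\delta)$\\
\hline
\end{tabular}
\end{table}

\section{Related Work}

\subsection{Coverings and unrestricted compressors}
Without sparsity, a $\delta$-compressor is a covering of the sphere by caps, and random coverings are nearly optimal \cite{bw,dumer}. The bound $b\ge\frac d2\log\frac1{1-\delta}$ and its tightness up to $O(\log d)$ bits appear in \cite{safaryan,albasyoni}. For unbiased compressors, the order $d/\omega$ is established in \cite{gandikota,chen}. These bounds do not restrict the supports of the codewords. Kochol \cite{kochol} combined coordinate blocks with integer points to approximate the ball by polytopes, which in our language gives explicit codebooks with $O(d\delta+\log d)$ bits. Thus the order of magnitude is known. Our results concern the sharp dependence on $k$ and $\delta$, which to our knowledge has not been determined before.

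\subsection{Sparsification with quantization}
Compositions of the two operations are analyzed in \cite{basu,beznosikov,zhu}. Their guarantees lose a factor that depends on the quantizer. Methods based on shared random rotations, such as \cite{drive,dash}, have dense outputs in the original coordinates.

\subsection{Rate-distortion theory}
The function $1-h$ is the rate-distortion function of a fair bit, and the first bound in Proposition~\ref{prop:lower} is a version of the sphere-covering bound for binary codes \cite{cohen}. Our contribution is that it can be attained on the entire sphere. Threshold quantizers, whose outputs are mostly zero, have been studied at low rate for known source distributions \cite{marco,weidmann}. Sparse regression codes \cite{sparc} are sparse in a designed dictionary, while our basis is prescribed. We take the selection of a block of large norm from \cite{kochol,zhu}, and our linear-time scheme is a concatenated code in the sense of Forney \cite{forney}.

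\section{Biased $\delta$-Compressors}

We rescale inputs so that their entries have mean square one, and define
\[
G(c,x)=\|x\|^2-\|x-c\|^2=2\ip cx-\|c\|^2.
\]
For $\gamma>0$, an \emph{$(n,k,\gamma)$-code} is a finite set $\mathcal C$ of $k$-sparse vectors in $\R^n$ with $\max_{c\in\mathcal C}G(c,x)\ge\gamma$ whenever $\|x\|^2=n$. A randomized encoder cannot beat the nearest codeword, so $2^{b^*(d,k,\delta)}$ is the least size of a $(d,k,d\delta)$-code.

If $G(c,x)\ge\gamma$, then $\ip cx\ge\sqrt\gamma\|c\|$ by the AM--GM inequality. Hence every code can be \emph{normalized}, by dropping $0$ and rescaling the other codewords, so that
\begin{equation}\label{eq:normal}
\|c\|^2=\gamma\quad(c\in\mathcal C),\qquad
\max_{c\in\mathcal C}\ip cx\ge\gamma\frac{\|x\|}{\sqrt n}\quad(x\in\R^n).
\end{equation}
Conversely, a finite set of $k$-sparse vectors satisfying \eqref{eq:normal} is a code. For $m\in[0,1]$ let
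\[
I(m)=\sup_{\theta\ge0}(\theta m-\ln\cosh\theta)=(\ln2)\left[1-h\left(\tfrac{1-m}2\right)\right].
\]
This function is continuous and increasing, $I(m)\ge m^2/2$, and $I(m)\sim m^2/2$ as $m\to0$. We write $z(S)=\sum_{i\in S}z_i$. A \emph{sign vector on $S$} has entries $\pm1$ on $S$ and $0$ elsewhere.

\subsection{Lower Bound}

\begin{proposition}\label{prop:lower}
A $k$-sparse $\delta$-compressor satisfies $k\ge d\delta$ and $b\ge B(k,d\delta)$. If $k=d\delta$, then $b\ge k+\log d$.
\end{proposition}

\begin{proof}
Take a normalized code with $\gamma=d\delta$. For each $\sigma\in\{\pm1\}^d$, some codeword has $\gamma\le\ip c\sigma\le\|c\|_1\le\sqrt{k\gamma}$. So $\mu=\sqrt{\gamma/k}\le1$. Now fix $c$ and let $\sigma$ be uniform. Since $u\mapsto\ln\cosh\sqrt u$ is concave,
\[
\E e^{\theta\ip c\sigma/\mu}=\prod_i\cosh(\theta c_i/\mu)\le(\cosh\theta)^k.
\]
Therefore $\Pr(\ip c\sigma\ge\gamma)\le e^{-kI(\mu)}$, and $|\mathcal C|\ge e^{kI(\mu)}=2^{B(k,\gamma)}$.

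Let $\gamma=k$. Then $\ip c\sigma\le k$ for all $c$ and $\sigma$. Call $c$ \emph{tight} at $\sigma$ if equality holds. In that case $c$ equals $\sigma$ on $k$ coordinates, so each codeword is tight at no more than $2^{d-k}$ vectors $\sigma$.

Suppose that at most $d-1$ codewords are tight at some $\sigma$. They define linear functionals on the $(d-1)$-dimensional space $\sigma^\perp$, which either have a common nonzero null vector or form a basis of the dual space. In both cases there is $u\perp\sigma$ with $\|u\|^2=d$ and $\ip cu\le0$ for all tight $c$. For small $t>0$, the vector $x=\sigma\cos t+u\sin t$ has $\ip cx<k$ for every codeword, tight or not. This contradicts \eqref{eq:normal}. Counting tight pairs now gives $|\mathcal C|2^{d-k}\ge d2^d$.
\end{proof}

\subsection{Design and Random Codebook Scheme}

\begin{theorem}\label{thm:exact}
There are an absolute constant $\delta_0>0$ and a sequence $\epsilon_k\to0$ such that, for all integers $1\le k\le\delta_0d$,
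\[
k+\log d\le b^*(d,k,k/d)\le k+\log d+\epsilon_k.
\]
\end{theorem}

The encoder first selects a block of length $n=\Theta(k)$. The codebook for this block has two parts. The main part consists of all sign vectors on about $n$ carefully chosen supports, and serves nearly flat inputs. On any other input, a favorable support gains enough to pay for a few wrong signs. Many codewords are then acceptable, and a much smaller random codebook contains one of them. The next two lemmas, proved in Appendices~\ref{app:random} and~\ref{app:design}, make this precise.

\begin{lemma}\label{lem:random}
Fix $m\in(0,1]$ and $\eta>0$. For every sufficiently large integer $L$ there are $R,k_0$ with the following property. Let $T=\frac14\ln L$, $k\ge k_0$ and $Lk\le n\le2Lk$. There is a random $k$-sparse vector $U\in\R^n$, taking finitely many values, such that for every $x$ with $\|x\|^2=n$:
\begin{itemize}
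\item[(i)] if $m<1$, then $\Pr(G(U,x)\ge m^2k)\ge e^{-k(I(m)+\eta)}$;
\item[(ii)] if $m=1$, and $\|x\|_\infty\ge T$ or $\sum_i(|x_i|-1)^2\ge R$, then $\Pr(G(U,x)\ge k)\ge k^{3/2}2^{-k}$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:design}
Fix $L\ge2$, $0<T\le L-1$, $R>0$ and $\eta\in(0,1)$. For all large $k$ and all $Lk\le n\le2Lk$, there is a family $\mathcal F$ of at most $(1+\eta)n$ subsets of $[n]$ of size $k$ with the following property. Every $z\in[-1,T]^n$ with $\|z\|^2\le R$ and $\sum_iz_i=-\|z\|^2/2$ satisfies at least one of:
\begin{itemize}
\item[(a)] $z(S)\ge0$ for some $S\in\mathcal F$;
\item[(b)] $\Pr(z(S)\ge4T)\ge k^{-1/4}$ for a uniformly random $k$-subset $S$ of $[n]$.
\end{itemize}
\end{lemma}

We also use the $\epsilon$-net theorem \cite{hw}. Given a finitely supported distribution, a set system of VC dimension at most $\nu\ge1$, and $\alpha\in(0,1/2]$, some $O(\frac\nu\alpha\ln\frac\nu\alpha)$ points of the support meet every set of probability at least $\alpha$. The sets $\{c:G(c,x)\ge\gamma\}$ are Euclidean balls, so for them we can take $\nu=n+1$.

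\begin{proof}[Proof of Theorem~\ref{thm:exact}]
The lower bound is Proposition~\ref{prop:lower}. Fix $L,T,R$ from Lemma~\ref{lem:random} with parameters $m=1$ and $1/5$, and set $\delta_0=1/L$. Let $\eta\in(0,1)$, let $k$ be large, and first consider a dimension $n\in[Lk,2Lk]$.

Let $\mathcal C_1$ consist of all sign vectors on the members of $\mathcal F$. Apply the $\epsilon$-net theorem with $\alpha=k^{3/2}2^{-k}$ to two distributions: that of $U$, and that of a uniform sign vector $s$ on a uniform $k$-set $S$. This gives sets $\mathcal C_2,\mathcal C_3$ of size $O(n2^k/\sqrt k)$.

We claim that $\mathcal C_1\cup\mathcal C_2\cup\mathcal C_3$ is an $(n,k,k)$-code. Let $\|x\|^2=n$. If Lemma~\ref{lem:random}(ii) applies, then $\mathcal C_2$ contains a suitable codeword. Otherwise $\|x\|_\infty<T$, and $z_i=|x_i|-1$ satisfies the hypotheses of Lemma~\ref{lem:design}. In case (a), the signs of $x$ on $S$ form a codeword with $G(c,x)=k+2z(S)\ge k$. Here we set $\operatorname{sign}(0)=1$. In case (b), note that $\ip sx\ge k+z(S)-4T$ if exactly two signs of $s$ disagree with those of $x$. Hence
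\[
\Pr(G(s,x)\ge k)\ge k^{-1/4}\binom k22^{-k}\ge\alpha,
\]
and $\mathcal C_3$ contains a suitable codeword. The code has at most $(1+2\eta)n2^k$ elements for large $k$.

For $d\ge Lk$, split $[d]$ into blocks with lengths in $[Lk,2Lk]$, and take the union of normalized codes on the blocks. Any input has a block on which its mean square is at least its overall mean square. So the union satisfies \eqref{eq:normal}, and it has at most $(1+2\eta)d2^k$ elements. Since $\eta$ is arbitrary, we may take $\epsilon_k\to0$. For the remaining values of $k$, Proposition~\ref{prop:scalar} below, whose proof is independent, allows $\epsilon_k=4k$.
\end{proof}

\begin{remark}
The constant $\delta_0$ produced by the proof is very small. Some restriction is necessary, since $\frac d2\log\frac1{1-\delta}$ exceeds $d\delta$ by $\Omega(d)$ for fixed $\delta>1/2$.
\end{remark}

\subsection{Top-Half Block Quantization (THBQ)}

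The preceding scheme searches an exponentially large codebook. Our efficient scheme rests on the fact that keeping the larger half of a vector gains at least as much as rounding to integers loses. For $g\ge0$, define the nondecreasing function
\[
\psi(g)=\max_{t\in\mathbb Z_{\ge0}}(2tg-t^2)=g^2-\operatorname{dist}(g,\mathbb Z)^2.
\]

\begin{lemma}\label{lem:round}
Let $g_1\ge\dots\ge g_{2J}\ge0$ and $\sum_jg_j^2=2J$. Let $t_j$ be an integer nearest to $g_j$. Then $\sum_{j\le J}\psi(g_j)\ge J$ and $\sum_{j\le J}t_j\le2J$.
\end{lemma}

\begin{proof}
Put $X=\sum_{j\le J}(g_j^2-1)=\sum_{j>J}(1-g_j^2)\ge0$. We have $\sum_{j\le J}(1-g_j^2)_+\le J(1-g_J^2)_+\le X$, so $\sum_{j\le J}|g_j^2-1|\le3X$. Moreover, $\operatorname{dist}(g,\mathbb Z)^2\le|g^2-1|/3$. Indeed, the left side is at most $1/4$ when $g\le1/2$, and at most $|g-1|/2$ when $g\ge1/2$. Hence $\sum_{j\le J}\psi(g_j)\ge(J+X)-X=J$. By Cauchy--Schwarz, $\sum_{j\le J}t_j\le\sqrt2J+J/2\le2J$.
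\end{proof}

\begin{algorithm}[t]
\caption{Top-Half Block Quantization (THBQ)}
\label{alg}
\textbf{Input}: Unit vector $v$; normalized $(n_0,\kappa_j,m^2\kappa_j)$-codes for $j\le J$, where $\kappa_1\ge\dots\ge\kappa_J$, $m^2\sum_j\kappa_j\ge d\delta$ and $n=2Jn_0\le d$
\begin{algorithmic}[1]
\STATE Among the $d$ cyclic windows of length $n$, take one where $v$ has the largest norm. Rescale this part of $v$ to a vector $x$ with $\|x\|^2=n$.
\STATE Cut $x$ into $2J$ blocks of length $n_0$, labeled $x^{(1)},\dots,x^{(2J)}$ by decreasing norm.
\STATE For $j\le J$, round $g_j=\|x^{(j)}\|/\sqrt{n_0}$ to a nearest integer $t_j$, and find $c^{(j)}$ in the $j$th code maximizing $\ip{c^{(j)}}{x^{(j)}}$.
\STATE Let $c$ equal $t_jc^{(j)}$ on block $j$ for $j\le J$, and zero elsewhere.
\end{algorithmic}
\textbf{Output}: $\mathcal Q(v)=\sqrt\delta\,c/\|c\|$
\end{algorithm}

\begin{proposition}\label{prop:scalar}
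Algorithm~\ref{alg} is a $(\sum_j\kappa_j)$-sparse $\delta$-compressor. In particular, for $k\le d/2$ it gives a $k$-sparse $(k/d)$-compressor with at most $5k+\log d$ bits.
\end{proposition}

\begin{proof}
By \eqref{eq:normal}, Chebyshev's sum inequality and Lemma~\ref{lem:round},
\[
G(c,x)\ge m^2\sum_{j\le J}\kappa_j\psi(g_j)\ge m^2\sum_{j\le J}\kappa_j\ge d\delta.
\]
Thus $\ip cx\ge\sqrt{d\delta}\|c\|$. The selected part of $v$ has squared norm at least $n/d$, so $\ip cv\ge\sqrt\delta\|c\|$. This gives $\|\mathcal Q(v)-v\|^2\le1-\delta$.

The window costs $\log d$ bits. The multipliers $t_j$, listed by position with zeros for discarded blocks, cost at most $4J$ bits in unary. For the second statement take $J=k$, $n_0=\kappa_j=m=1$ and the code $\{\pm1\}$, which costs $k$ more bits.
\end{proof}

Longer inner codes give the optimal constant.

\begin{theorem}\label{thm:fast}
For every $\epsilon>0$ there are $\delta_\epsilon,C_\epsilon>0$ such that, whenever $\delta\le\delta_\epsilon$ and $d\delta\le k\le d$, THBQ gives a deterministic $k$-sparse $\delta$-compressor with
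\[
b\le(1+\epsilon)B(k,d\delta)+\log d+C_\epsilon.
\]
Encoding and decoding take $O_\epsilon(d)$ operations on real numbers.
\end{theorem}

\begin{proof}
Let $(1+\eta)^2=1+\epsilon$. Choose $m_0\in(0,1)$ with $I(m_0)\le(1+\eta)m_0^2/2$. Choose a finite set $\mathcal M\subset[m_0,1]$ containing both endpoints, so that $I$ grows by a factor of at most $1+\eta$ between consecutive points.

Take $L$ large, then an integer $\kappa$ large, and put $n_0=L(\kappa+1)$. For every $m\in\mathcal M$ and $\kappa'\in\{\kappa,\kappa+1\}$, there is an $(n_0,\kappa',m^2\kappa')$-code $\mathcal C$ with
\begin{equation}\label{eq:inner}
\lceil\log|\mathcal C|\rceil+5\le(1+\eta)\kappa'I(m)/\ln2.
\end{equation}
For $m<1$ this follows from Lemma~\ref{lem:random}(i), with error parameter $\eta I(m_0)/2$, and the $\epsilon$-net theorem. For $m=1$ it follows from Theorem~\ref{thm:exact}. These finitely many codes depend only on $\epsilon$.

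If $d\delta<\kappa^2$, use Proposition~\ref{prop:scalar} with sparsity $\lceil d\delta\rceil$, which is at most $d/2$ when $\delta\le1/4$. Otherwise put $\mu=\sqrt{d\delta/k}$. If $\mu\ge m_0$, let $k'=k$ and let $m$ be the least point of $\mathcal M$ with $m\ge\mu$. If $\mu<m_0$, let $m=m_0$ and $k'=\lceil d\delta/m_0^2\rceil$. In both cases
\[
\kappa^2\le k'\le\min\{k,2d\delta/m_0^2\},\qquad m^2k'\ge d\delta,\qquad k'I(m)\le(1+\eta)kI(\mu)+1.
\]
Put $J=\lfloor k'/\kappa\rfloor\ge\kappa$ and write $k'=\sum_{j\le J}\kappa_j$ with nonincreasing $\kappa_j\in\{\kappa,\kappa+1\}$. The window length is at most $4Lk'\le8Ld\delta/m_0^2$, which is at most $d$ for small $\delta$.

The message contains the window, $4J$ bits for the multipliers, $J$ bits to say which inner codes are used, and the inner indices. By \eqref{eq:inner}, its length is at most $\lceil\log d\rceil+(1+\eta)k'I(m)/\ln2$, as required. Sliding sums find the window in linear time. A full sort is unnecessary, because two linear-time selections identify the retained blocks and those with $\kappa_j=\kappa+1$. Each inner search takes $O_\epsilon(1)$ time.
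\end{proof}

\begin{remark}\label{rem:source}
The ratio $B(k,d\delta)/(d\delta)$ equals $1$ at $k=d\delta$ and tends to $1/(2\ln2)=0.721\ldots$ as $k/(d\delta)\to\infty$. So the sparsest outputs cost about $39\%$ more bits than unrestricted ones. In particular, $b\ge d\delta+\log d$ does not hold for all compressors, as one can also see from \cite{albasyoni}. The argument in \cite{zhu} uses balls of radius $1-\delta$, where the definition gives $\sqrt{1-\delta}$. The order $\Omega(d\delta)$ stated there is correct.
\end{remark}

\section{Unbiased $\omega$-Compressors}

Two known reductions, rescaling \cite{safaryan} and sampling from a convex hull \cite{gandikota}, preserve supports. They therefore transfer our bounds without loss.

\begin{theorem}\label{thm:unbiased}
The least number of bits of a $k$-sparse unbiased $\omega$-compressor is $b^*(d,k,1/\omega)$. For $\omega=d/k\ge1/\delta_0$, it lies between $k+\log d$ and $k+\log d+\epsilon_k$. For $\omega\ge1/\delta_\epsilon$ and $d/\omega\le k\le d$, it lies between $B(k,d/\omega)$ and $(1+\epsilon)B(k,d/\omega)+\log d+C_\epsilon$.
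\end{theorem}

\begin{proof}
If $\mathcal Q$ is an unbiased $\omega$-compressor, then $\E\|\mathcal Q(v)\|^2\le\omega$, so $\E\|\mathcal Q(v)/\omega-v\|^2\le1-1/\omega$.

Conversely, take a normalized $(d,k,d/\omega)$-code and multiply it by $\omega/\sqrt d$. By \eqref{eq:normal}, the new codewords satisfy $\|c\|^2=\omega$ and $\max_c\ip cv\ge\|v\|$ for all $v$. Their convex hull therefore contains the unit ball. Write a unit vector $v$ as a convex combination of codewords, and sample one according to the coefficients. The output has mean $v$ and variance $\omega-1$. The remaining claims follow from Proposition~\ref{prop:lower} and Theorems~\ref{thm:exact} and~\ref{thm:fast}.
\end{proof}

This reduction does not preserve the linear running time.

\section{Conclusion}

At high distortion, the sparsity and the worst-case guarantee of Top-$k$ or Rand-$k$ can be kept exactly with $k+\log d+o(1)$ bits, and no fewer than $k+\log d$. Allowing more nonzero entries lowers the cost along the binary rate-distortion curve. The scalar scheme with $5k+\log d$ bits is simple to implement, whereas the tables behind Theorem~\ref{thm:fast} are very large. We leave open the largest admissible $\delta_0$ and the rate at which $\epsilon_k$ vanishes.

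\appendices

\section{Proof of Lemma~\ref{lem:random}}\label{app:random}

We need a form of Cram\'er's tilting argument that loses only a polynomial factor.

\begin{lemma}\label{lem:tilt}
Let $W$ be a sum of $k$ independent variables, each taking finitely many values in $[-T,T]$. For every real $t$,
\[
\Pr(W\ge t-20T)\ge\frac1{2\sqrt k}\inf_{\theta\ge0}\E e^{\theta(W-t)}.
\]
\end{lemma}

\begin{proof}
We first show that every such sum satisfies
\begin{equation}\label{eq:window}
\Pr(|W-\E W|\le10T)\ge1/(2\sqrt k).
\end{equation}
Let $\sigma\le T\sqrt k$ be its standard deviation. If $\sigma\le5T$, use Chebyshev's inequality. Otherwise use the Berry--Esseen theorem \cite{shevtsova}: the distribution function of $(W-\E W)/\sigma$ differs from the standard normal one by at most the sum of the third absolute central moments divided by $\sigma^3$, hence by at most $2T/\sigma$. The normal measure of $[-u,u]$ is at least $0.47u$ for $0\le u\le2$. So the probability is at least $(4.7-4)T/\sigma$, which gives \eqref{eq:window}.

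If $t-10T\le\E W$, the lemma follows from \eqref{eq:window}. If $t-10T\ge\max W$, the infimum is zero. Otherwise, choose $\theta>0$ so that the law tilted by $e^{\theta W}$ has mean $t-10T$. The summands remain independent under this law, so \eqref{eq:window} gives $\Pr(t-20T\le W\le t)\ge\E e^{\theta(W-t)}/(2\sqrt k)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:random}]
Assume $\eta\le1/5$. We take $L$ large in terms of $m,\eta$, in particular so that $T\ge400$, and then take $k$ large. All estimates are uniform in $n$ and $x$.

\emph{Step 1: the random vector.}
For an integer $0\le r\le n$, the number of $w\in\mathbb Z^n$ with $\|w\|^2\le r$ is at most $\binom{2n+r}r\le e^{\Phi(r)}$, where
\[
\Phi(r)=r\ln(3en/r),\qquad\Phi(0)=0.
\]
To see this, split $w$ into positive and negative parts and use $\|w\|_1\le r$. The function $\Phi$ increases on $[0,3n]$. Since $\ln(LT^2)/T^2\to0$ as $L\to\infty$, we may assume
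\begin{equation}\label{eq:phi}
\Phi(4k/T^2)\le\eta k/2.
\end{equation}
Draw $\rho$ uniformly from $\{0,\dots,\lfloor4k/T^2\rfloor\}$, and then $\tilde w$ uniformly among integer vectors with $\|\tilde w\|^2\le\rho$. Each $w\in\mathbb Z^n$ with $\|w\|^2\le4k/T^2$ has probability at least $e^{-\Phi(\|w\|^2)}/(k+1)$.

Independently, draw a uniform sign vector $s$ on a uniform $k$-set. Form $s'$ by deleting exactly $|\operatorname{supp}\tilde w|$ nonzero entries of $s$ by a fixed rule, including all those in $\operatorname{supp}\tilde w$. Let $U$ be $T\tilde w$ or $T\tilde w+ms'$, each with probability $1/2$. It is $k$-sparse.

\emph{Step 2: large coordinates.}
Given $x$, put
\[
w_i=\operatorname{sign}(x_i)\lfloor|x_i|/T\rfloor,\qquad H=\operatorname{supp}w,\qquad D=T^2\|w\|^2.
\]
Then $G(Tw,x)\ge D$, $\sum_{i\in H}x_i^2\le4D$ and $|H|\le D/T^2$.

Suppose that $D\ge m^2k$. Moving entries of $w$ toward zero one unit at a time, we obtain $w'$ with $m\sqrt k/T\le\|w'\|\le m\sqrt k/T+1\le2\sqrt k/T$. Then $G(Tw',x)\ge T^2\|w'\|^2\ge m^2k$, and $\Pr(U=Tw')\ge e^{-\eta k/2}/(2k+2)$. This proves both assertions in this case.

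From now on $D<m^2k$. Let $x'$ equal $1$ on $H$ and $x$ elsewhere, and put
\[
y_i=|x_i'|\le T,\qquad V=\sum_i(y_i-1)^2,\qquad W=\ip s{x'}.
\]
We have $n-4D\le\|y\|^2\le n$ and $V\le2n$. If $\tilde w=w$, then $\ip{s'}x\ge W-D/T$. Since the supports of $w$ and $s'$ are disjoint,
\begin{equation}\label{eq:gain}
G(Tw+ms',x)\ge D+2m(W-D/T)-m^2k\ge m^2k\quad\text{if }W\ge mk-D/4.
\end{equation}

\emph{Step 3: comparison with a flat vector.}
Generate the support of $s$ by choosing uniformly random disjoint $L$-sets $K_1,\dots,K_k$, and then one uniform element of each. Put $\theta_0=m/2$ and
\[
Z_j=\frac1L\sum_{i\in K_j}\cosh(\theta_0y_i),\qquad\varphi(Z)=\frac{\operatorname{arccosh}Z}{\theta_0},\qquad a_j=\varphi(Z_j)\in[0,T].
\]
In this step the positive constants $c,C$ depend only on $m$. The function $f(u)=\cosh(\theta_0\sqrt u)$ has $f''\ge\theta_0^4/12$ on $[0,\infty)$ and $0<f'(1)\le1/4$. Expanding at $u=1$ and using $(y_i^2-1)^2\ge(y_i-1)^2$ gives
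\[
\bar Z:=\E Z_j\ge\cosh\theta_0+\frac{\theta_0^4V}{24n}-\frac Dn.
\]
As $D/n\le1/L$, the right side lies in $[\cosh(\theta_0/2),2]$. On this interval $\varphi'$ is between two positive constants. Thus $\varphi(\bar Z)\ge1+2cV/n-CD/n$, and we may assume $c\le1/2$.

For all $Z\ge1$ and $\bar Z\ge\cosh(\theta_0/2)$,
\[
\varphi(Z)\ge\varphi(\bar Z)+\varphi'(\bar Z)(Z-\bar Z)-C(Z-\bar Z)^2.
\]
For $Z\ge\cosh(\theta_0/4)$ this holds because $\varphi''$ is bounded there. For smaller $Z$, the right side is negative if $C$ is large enough.

The variance of a sample mean without replacement is at most the population variance divided by the sample size. Also, $y\mapsto\cosh(\theta_0y)$ is $e^T$-Lipschitz on $[0,T]$. Hence $\operatorname{Var}Z_j\le e^{2T}V/(Ln)=V/(\sqrt L\,n)$. For large $L$ we obtain $\E a_j\ge1+cV/n-CD/n$. With $\beta=c/(2L)$, this yields
\[
\E\sum_ja_j\ge A+1,\qquad A:=k+\beta V-D/8-1\in[7k/8-1,\,2k].
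\]
Since $\sum_ja_j\le Tk$, the event $\sum_ja_j\ge A$ has probability at least $1/(Tk)$.

Condition on sets $K_j$ for which it occurs. Then $W$ is a sum of $k$ independent symmetric variables bounded by $T$. For $\lambda\ge1$, the map $Z\mapsto\cosh(\lambda\operatorname{arccosh}Z)$ is convex, because $\sinh(\lambda u)/\sinh u$ is nondecreasing for $u>0$. Jensen's inequality for this map, and then for $\ln\cosh$, gives
\[
\E e^{\theta W}\ge\prod_j\cosh(\theta a_j)\ge\cosh(\theta A/k)^k\qquad(\theta\ge\theta_0).
\]
For $0\le\theta\le\theta_0$ we use $\E e^{\theta W}\ge1$.

Put $t=mk-D/4+20T>0$, and note that $\theta_0t\le m^2k/2+10T$. Provided $t\le A$, Lemma~\ref{lem:tilt}, Step 1 and \eqref{eq:gain} give
\begin{equation}\label{eq:master}
\Pr(G(U,x)\ge m^2k)\ge\frac{e^{-\Phi(D/T^2)}}{8Tk^{5/2}}\min\left\{e^{-m^2k/2-10T},\ e^{-kI(t/A)}\right\}.
\end{equation}

\emph{Step 4: proof of (i).}
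We have $t\le mA+20T+1$, so $t/A\le m+O(1/k)<1$. The claim follows from \eqref{eq:phi}, \eqref{eq:master}, the continuity of $I$, and $I(m)\ge m^2/2$.

\emph{Step 5: proof of (ii).}
Let $m=1$, $R=T^2/(8\beta)$ and $\Gamma=\beta V+D/8\le9k/8$. If $\|x\|_\infty\ge T$, then $D\ge T^2$. Otherwise $x'=x$, and the hypothesis gives $V\ge R$. In both cases $\Gamma\ge T^2/8$, so $A-t=\Gamma-20T-1\ge\Gamma/2$. Hence $t/A\le1-\Gamma/(4k)$.

Write $\Lambda=\ln(8k/\Gamma)\ge1$. The inequality $I(1-2q)\le\ln2-q\ln(1/q)$, with $q=\Gamma/(8k)$, gives
\[
kI(t/A)\le k\ln2-\Gamma\Lambda/8.
\]
On the other hand, for large $L$,
\[
\Phi(D/T^2)\le\Phi(8\Gamma/T^2)\le\frac{8\Gamma}{T^2}\left(\Lambda+\ln(LT^2)\right)\le\Gamma\Lambda/16.
\]
The function $\Gamma\ln(8k/\Gamma)$ increases on $(0,9k/8]$, and $\Gamma\ge80$. So $\Gamma\Lambda/16\ge5\ln(k/10)$. If the second term attains the minimum in \eqref{eq:master}, the probability is therefore $\Omega(k^{5/2}2^{-k})$. If the first does, it is $\Omega(k^{-5/2}e^{-0.6k})$ by \eqref{eq:phi}. Both exceed $k^{3/2}2^{-k}$ for large $k$.
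\end{proof}

\section{Proof of Lemma~\ref{lem:design}}\label{app:design}

\begin{proof}
Write $p=k/n\in[1/(2L),1/L]$. Constants may depend on $L,T,R,\eta$, and limits are taken as $k\to\infty$. The family $\mathcal F$ is the union of two families.

\emph{Step 1: a design.}
We construct a family $\mathcal F_1$ of at most $(1+\eta/2)n$ sets of size $k$ such that, for a constant $c>0$,
\begin{equation}\label{eq:design}
\max_{S\in\mathcal F_1}u(S)\ge c\|u\|\qquad\text{whenever }\textstyle\sum_iu_i=0.
\end{equation}
Fix a large prime $q$, and let $\ell=q^a\in(k/q^2,k/q]$. Cover $[n]$ by intervals of length $\ell$, called cells. They start at $1$ and are spaced $\ell-\ell/q$ apart as long as they fit, and one last cell ends at $n$. Consecutive cells share at least $\ell/q$ points, and there are at most $n/(\ell-\ell/q)+1=O(1)$ cells.

Identify each cell $K$ with $\mathbb F_q^a$, and fix $P_K\subset[n]\setminus K$ of size $k-\ell/q$. Include $H\cup P_K$ in $\mathcal F_1$ for every affine hyperplane $H$ of $K$. Each cell has $q(\ell-1)/(q-1)$ hyperplanes. So we have included at most $n(q/(q-1))^2+2\ell\le(1+\eta/3)n$ sets, if $q$ is large.

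In each cell, fix one class of $q$ parallel hyperplanes. For each corresponding set $S=H\cup P_K$, arrange $[n]\setminus S$ on a circle and include $\lceil n^{3/4}\rceil$ arcs of length $k$, laid end to end around it. This adds $O(n^{3/4})$ sets.

Let $\sum_iu_i=0$, and put $M=\max\{0,\max_{S\in\mathcal F_1}u(S)\}+n^{-1/4}\|u\|$. For $S$ from a fixed parallel class, each point outside $S$ lies in a fraction $k/(n-k)\pm n^{-3/4}$ of its arcs. Averaging $u$ over these arcs gives $-\frac k{n-k}u(S)\le M$, so $u(S)\ge-2LM$. Averaging over the class gives $u(K)/q+u(P_K)\ge-2LM$.

Let $\tilde u$ be the restriction of $u$ to $K$ minus its mean on $K$. For every hyperplane,
\[
\tilde u(H)=u(H\cup P_K)-u(K)/q-u(P_K)\le(2L+1)M.
\]
These numbers sum to zero in each parallel class, so $|\tilde u(H)|\le q(2L+1)M$. A uniform hyperplane contains any given point with probability $1/q$, and any given pair with the same probability $(\ell/q-1)/(q(\ell-1))\le q^{-2}$. Thus $\E\tilde u(H)^2\ge(q^{-1}-q^{-2})\|\tilde u\|^2$, and $\|\tilde u\|=O(M)$.

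Comparing consecutive cells on their overlap shows that their means differ by $O(M/\sqrt n)$. There are $O(1)$ cells, so $u$ is within distance $O(M)$ of a constant vector. Since $u$ is orthogonal to the constants, $\|u\|=O(M)$. For large $n$ this is \eqref{eq:design}.

\emph{Step 2: random supports.}
Let $\mathcal F_2$ be a list of $N=\lfloor\eta n/2\rfloor$ independent uniform $k$-sets. With probability tending to one, it has the following properties.
\begin{itemize}
\item[(P1)] Uniformly over $Y^+\subseteq Y\subset[n]$ with $|Y|\le\sqrt{\ln k}$, the fraction of $S\in\mathcal F_2$ with $S\cap Y=Y^+$ is $(1+o(1))p^{|Y^+|}(1-p)^{|Y\setminus Y^+|}$.
\item[(P2)] The matrix $\mathbf A$ with rows $\mathbf1_S-p\mathbf1$, $S\in\mathcal F_2$, has operator norm $O(\sqrt n)$.
\end{itemize}
For (P1), the probability of each pattern has the stated form and is $k^{-o(1)}$. By Hoeffding's inequality, a deviation of $k^{-1/4}$ has probability $e^{-\Omega(\sqrt k)}$. There are at most $(2n+1)^{\sqrt{\ln k}}$ patterns, so a union bound applies.

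For (P2), fix unit vectors $u\in\R^n$ and $u'\in\R^N$. Reveal the membership indicators of each set in order of decreasing $|u_i|$. The two possible conditional expectations of $u(S)$ after step $i$ differ by $u_i$ minus the mean of the later entries. So the martingale increment is at most $2|u_i|$ in absolute value. Azuma's inequality gives $\Pr(\ip{u'}{\mathbf Au}>\lambda)\le e^{-\lambda^2/8}$. A union bound over $1/4$-nets of the two spheres, of sizes at most $9^n$ and $9^N$, proves (P2).

Fix such a list and let $\mathcal F=\mathcal F_1\cup\mathcal F_2$.

\emph{Step 3: the dichotomy.}
Suppose that, along a sequence $k\to\infty$, there are dimensions $n$ and admissible vectors $z$ for which both (a) and (b) fail. Let $z^{(r)}$ be $z$ with its $r$ entries of largest magnitude removed. Passing to a subsequence, assume that $p$ converges and that $\|z^{(r)}\|\to\tau_r$ for each fixed $r\ge0$. The numbers $\tau_r$ are nonincreasing. Call their limit $\tau$.

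\emph{Case 1: $\tau_0=0$.} Let $u$ be $z$ minus its mean. Then $\|u\|^2=\|z\|^2-\|z\|^4/(4n)\ge\|z\|^2/4$. By \eqref{eq:design}, for large $k$ some $S\in\mathcal F_1$ has
\[
z(S)=u(S)-p\|z\|^2/2\ge(c\|z\|-\|z\|^2)/2\ge0.
\]
So (a) holds, a contradiction.

In the other cases, $Y$ is the set of positions of the $r$ removed entries, and $Y^+=\{i\in Y:z_i>0\}$.

\emph{Case 2: $\tau>0$.} Let $r=r(k)\to\infty$ so slowly that $r\le\sqrt{\ln k}$ and $\|z^{(r)}\|\to\tau$. For a uniform $k$-set $S$, condition on $S\cap Y=Y^+$, an event of probability $k^{-o(1)}$. The rest of $S$ is a uniform sample from $[n]\setminus Y$, with sampling fraction $p'=p+o(1)$. The conditional mean of $z(S)$ is
\[
z(Y^+)+p'\left(-\|z\|^2/2-z(Y)\right)\ge-R/2.
\]
The entries outside $Y$ have magnitude at most $\sqrt{R/r}\to0$. Their sum is $O(\sqrt r)$, so their centered sum of squares tends to $\tau^2$.

We apply the central limit theorem for sampling without replacement \cite{hajek}: a standardized sample sum is asymptotically normal if the sampling fraction has a limit in $(0,1)$ and the largest centered square is negligible compared with the sum of centered squares. Here the variance is $p(1-p)\tau^2+o(1)$. So the conditional probability of $z(S)\ge4T$ is bounded away from zero. Thus (b) holds, a contradiction.

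\emph{Case 3: $\tau=0<\tau_0$.} Fix $r$ with $\tau_r<\tau_0/2$, so that $\sum_{i\in Y}z_i^2\ge\frac34\|z\|^2$ for large $k$. Let $\mathcal F'$ be the sublist of $\mathcal F_2$ with $S\cap Y=Y^+$. By (P1), $|\mathcal F'|=\Omega(n)$. For $i\notin Y$, let $p+\xi_i$ be the fraction of its members containing $i$, and put $\xi_i=0$ on $Y$.

Property (P1), applied to $Y\cup\{i\}$, gives $\|\xi\|_\infty\to0$. Property (P2) gives $\|\xi\|\le\|\mathbf A\|/\sqrt{|\mathcal F'|}=O(1)$. For every fixed $r'$,
\[
|\ip\xi z|\le\|\xi\|_\infty\sqrt{r'R}+\|\xi\|\,\|z^{(r')}\|.
\]
Letting $k\to\infty$ and then $r'\to\infty$ shows that $\ip\xi z\to0$. The average of $z(S)$ over $\mathcal F'$ equals
\[
-p\|z\|^2/2+(1-p)z(Y^+)-p\,z(Y\setminus Y^+)+\ip\xi z.
\]
For $0<z_i\le T$ we have $(1-p)z_i\ge pz_i^2$, because $T\le L-1\le(1-p)/p$. For $-1\le z_i\le0$ we have $-pz_i\ge pz_i^2$. The average is therefore at least $p\|z\|^2/4-o(1)$, which is positive for large $k$. So (a) holds, and this last contradiction proves the lemma.
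\end{proof}

\end{document}
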